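\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,natbib}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\vars}{\mathrm{vars}}
\newcommand{\one}{\mathbf 1}

\title{DuSAM: Minimax-Optimal Causal Learning in Mixed-Mechanism Additive Noise Models without Faithfulness or Minimum Edge Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Additive noise models} (ANMs) identify a causal graph from observational data, but their finite-sample guarantees typically assume that every edge, or every wrong ordering, leaves a signal of some minimum size. We show that the structural equations can be learned without any such assumption. We consider $d$ variables with bounded in-degree, mixed linear and nonparametric mechanisms, and unknown smooth noise bounded away from three classical exceptional families. We propose \emph{duel-based sorting in additive noise models}, DuSAM, a polynomial-time reduction from causal learning to regression. If each equation can be fitted with error $r$ when its parents are known, DuSAM recovers all equations with error $O(r+(\log d/n)^{1/4})$ from $n$ samples when the graph is unknown. We prove a matching lower bound, which determines the minimax rate over H\"older classes. We also obtain uniformly valid confidence intervals for total causal effects and show that root-$n$ accuracy is impossible.
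\end{abstract}

\section{Introduction}
A learned causal model is useful to the extent that its predictions about interventions come with error bars. This requires \emph{uniform} consistency: a single sample size must suffice for every model under consideration. Procedures that rely on faithfulness alone generally lack this property \citep{robins}. The usual remedy is to assume that no dependence is weak \citep{zhangspirtes}, which can exclude most parameter values in large graphs \citep{uhler}.

ANMs offer another route, because they orient edges through the form of the structural equations \citep{hoyer,peters}. \citet{losam} ask for sample-efficient polynomial-time learning when linear and nonlinear mechanisms are mixed and the noise is general. They propose LoSAM, analyze it under faithfulness and infinite data, and leave sample complexity bounds to future work. The bounds available for narrower model classes bring back a minimum signal (Table~\ref{tab}).

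\begin{table}[t]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
\textbf{Algorithm}&\textbf{ANM Type}&\textbf{Signal Condition}&\textbf{Guarantee}\\
\midrule
RESIT \citep{peters}&Mixed&Causal minimality&Infinite data\\
LoSAM \citep{losam}&Mixed&Faithfulness&Infinite data\\
CAM \citep{cam}&Additive, Gaussian&Likelihood gap&Asymptotic\\
NPVAR \citep{gao}&Equal variances&Residual variance gap&Finite sample\\
Score matching \citep{zhu}&Nonlinear Gaussian&Nonlinearity margin&Finite sample\\
\citet{wangdrton}&Linear non-Gaussian&Faithfulness margin&Finite sample\\
\textbf{DuSAM}&Mixed&None on edges&Uniform, minimax\\
\bottomrule
\end{tabular}
\caption{Guarantees for learning ANMs. The conditions for DuSAM are listed in Section~\ref{sec:setup}.}\label{tab}
\end{table}

Without a minimum signal, some weak edges are certain to be reversed. One reversal does little harm, but it acts as a small omitted variable in later steps of the sort. Later tests must tolerate it, and may then accept a somewhat larger reversal. Losing even a constant factor per step would give a bound exponential in $d$.

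\textbf{Contributions.} We show how to make these errors contract. Our results are as follows.
\begin{itemize}
\item \textbf{A Contracting Leaf Test:} We construct a statistic, the \emph{duel}, that tolerates an error of size $H$ in the equation of a proposed leaf and still detects outgoing edges much weaker than $H$ (Lemma~\ref{lem:duel}). As a result, errors do not accumulate along the sort (Proposition~\ref{prop:sort}).
\item \textbf{Theoretical Guarantees:} DuSAM matches any regression method that knows the graph, up to a constant factor and an additive $(\log d/n)^{1/4}$ (Theorem~\ref{thm:main}). For $s$-smooth mechanisms with at most $k$ parents, the minimax rate is
\[
n^{-s/(2s+k)}+(\log d/n)^{1/4}
\]
(Theorem~\ref{thm:minimax}). Depth and out-degree are unrestricted, and paths may cancel.
\item \textbf{Inference after Discovery:} All sufficiently strong edges are recovered with no false edges, however many weak edges are present (Corollary~\ref{cor:edges}). Total effects of interventions are estimated at the same rate as the equations (Theorem~\ref{thm:effects}).
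\end{itemize}

\subsection{Related Works}
Identifiability of ANMs is due to \citet{hoyer}, \citet{zhanghyv} and \citet{peters}; see \citet{ni} for a survey. \citet{kpotufe} prove pointwise consistency for two variables. The multivariate rates in Table~\ref{tab} deteriorate as a signal parameter tends to zero, as do recent bounds for linear Gaussian models \citep{shin}. This is unavoidable when the target is the exact graph. Our target is the set of equations, in which a weak edge has little weight.

Uniform guarantees that permit weak edges are known under $k$-triangle faithfulness, for procedures that may decline to estimate an effect \citep{spirteszhang,wangspirtes}. Confidence sets that account for an unknown ordering are given by \citet{strieder} and \citet{wangkolar}. For linear non-Gaussian models, \citet{genin} show that uniform consistency fails when the noise may approach a Gaussian law, so some separation in the noise class is needed. We know of no published minimax rate for nonparametric structural equations with an unknown ordering.

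Several of our tools are borrowed. Removing leaves one at a time comes from RESIT \citep{peters}. Pairwise comparison of fitted candidates is standard in density estimation \citep{devroye}. Moment conditions that use non-Gaussian noise to cancel regression errors to higher order appear in \citet{mackey}, where the causal order is known. Lemma~\ref{lem:rev} is a version of the classification of \citet{zhanghyv}. The new ingredients are the duel and the contraction argument built on it.

\section{Problem Setup}\label{sec:setup}
Let $G$ be a DAG on $V=\{1,\dots,d\}$, $d\ge2$, in which each vertex $j$ has a parent set $\Pa(j)$ of size at most $k$. We fix a topological ordering of $G$. The words \emph{before}, \emph{after} and \emph{last} refer to this ordering, which the learner does not know.

\begin{definition}[ANM, \citealp{hoyer}]
The observed vector $X$ satisfies $X_j=f_j(X_{\Pa(j)})+\varepsilon_j$ for all $j$, where the $\varepsilon_j$ are independent with densities $p_j$.
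\end{definition}

Fix $K\ge2$ and a positive continuous function $\ell$ on $\R$. Positive constants $c,C$ depend only on $(k,K,\ell)$, and on $s$ where it appears.

\begin{definition}[Mixed Mechanisms]
$\F$ consists of the functions
\[
f(x)=\sum_{i\in S}b_ix_i+\varphi(\bar x_S),\qquad |S|\le k,\quad |b_i|\le K,
\]
where $\bar x$ clips each coordinate to $[-K,K]$ and $\varphi$ is any $K$-Lipschitz function with $|\varphi|\le K$. We write $\vars(f)=S$.
\end{definition}

The nonlinear part may contain arbitrary interactions. Clipping plays the role of the compact design space in nonparametric regression.

\begin{definition}[General Noise]
$\cP$ consists of the densities $p\ge\ell$ such that: 1) $p$ has mean zero and sixth moment at most $K$; 2) $p,p',\dots,p^{(5)}$ are bounded by $K$ and $K$-Lipschitz; 3) with $\psi=p'/p$, the Gram matrix of $(1,\psi,\psi^2,\psi')$ in $L^2[-K,K]$ has smallest eigenvalue at least $1/K$.
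\end{definition}

The four functions in 3) are linearly dependent on $\R$ exactly when $\psi'$ is a polynomial of degree at most two in $\psi$. Up to affine maps, the solutions are the Gaussian, log-gamma and logit-beta laws, which underlie the non-identifiable examples of \citet{zhanghyv}. Every other smooth positive density satisfies 3) for large $K$. By Arzel\`a--Ascoli, $\cP$ is compact under $C^5$ convergence on bounded intervals.

\textbf{Assumptions.} We observe $n$ independent copies of $X$. We assume that $f_j\in\F$ and $p_j\in\cP$ for all $j$, and that interventions do not make the system explode:
\begin{equation}\label{eq:stable}
\E_{\mathrm{do}(X_T=x)}|X_i|^6\le K(1+|x|)^6\quad\text{for all }i\in V,\ |T|\le2k,\ x\in\R^T .
\end{equation}
This includes $T=\emptyset$. After enlarging $K$, condition \eqref{eq:stable} holds, for example, if $G$ has bounded depth, or if $\sum_i|b_i|\le1-1/K$ in every equation. Nothing bounds the strength of an edge from below.

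\textbf{Loss.} We regard each mechanism as a function on $\R^d$, so that functions with different parent sets can be compared. Let $B=[-2K,2K]$, and let $\|\cdot\|$ be the $L^2$ norm for the uniform distribution on $B^d$. On differences of mechanisms it is equivalent to the $L^2$ norm under the data distribution (Lemma~\ref{lem:norm}).

Let $A_i$ average a function over $x_i\in B$, and let $f^U$ be the result of averaging over all variables outside $U$. These operations are commuting orthogonal projections that preserve $\F$. The \emph{strength} of $i\to j$ is $\|f_j-A_if_j\|$. We also put $I=[-K',K']$ with $K'=3K+2kK^2$, so that $t-g(x)\in I$ for all $t\in B$, $x\in B^d$ and $g\in\F$.

\begin{definition}[Fitting Method]\label{def:fit}
Fix $\alpha\in(0,1/2)$. A \emph{fitting method} takes half of the sample, a vertex $j$ and a set $S\not\ni j$ with $|S|\le k$. It returns $(g,q)\in\F\times\cP$ with $\vars(g)=S$. It has \emph{accuracy} $r$ if, with probability at least $1-\alpha/2$, its outputs $(g_j^*,q_j^*)$ for $S=\Pa(j)$ satisfy
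\[
\|g_j^*-f_j\|\le r,\qquad \|q_j^*-p_j\|_\infty\le r\qquad\text{for all }j.
\]
\end{definition}
No accuracy is required for other sets $S$. The density part adds only $O((\log(d/\alpha)/n)^{1/4})$ to the order of the regression error (Appendix~\ref{app:minimax}).

\textbf{Outline.} Section~\ref{sec:leaf} develops the tests applied to a proposed leaf. Section~\ref{sec:sort} assembles them into DuSAM and states its guarantees. All proofs are in the appendix.

\section{Leaf Testing}\label{sec:leaf}
We run the fitting method on all pairs $(j,S)$. The \emph{candidate list} $\cL_j$ contains every output $(g,q)$ for $j$, together with all its averages $(g^U,q)$. Let $\cL_j(U)$ be the candidates with $\vars(g)\subseteq U$. We omit the density from a candidate when it is not needed. In this section the lists are fixed and the event in Definition~\ref{def:fit} holds.

Let $U$ be the set of unsorted vertices. A \emph{claim} is a triple $(j,g,q)$ with $j\in U$ and $(g,q)\in\cL_j(U)$. It asserts that the residual $v=X_j-g(X)$ has density $q$ and is independent of the rest of $U$. Earlier mistakes are measured as follows.

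\begin{definition}[Lost Signal]
For $m\in U$, let $\Lambda_m(U)=\|f_m-f_m^U\|$.
\end{definition}
The lost signal is zero until a parent of $m$ is removed. The candidate $g_m^U:=(g_m^*)^U$ uses only true parents of $m$, and
\begin{equation}\label{eq:good}
\|g_m^U-f_m\|\le r+\Lambda_m(U).
\end{equation}
The next lemma lets us pass between integrals and expectations.

\begin{lemma}[Norm Comparison]\label{lem:norm}
Let $|T|\le2k$ and $N=1+\sum_{i\in T'}|X_i|$, where $T'\supseteq T$ and $|T'|\le4k+2$.
\begin{enumerate}
\item[(a)] Any $2k+1$ or fewer variables have joint density at most $C$. On $[-R,R]^T$, the density of $X_T$ is at least a positive constant that depends also on $R$.
\item[(b)] $\E[N^6F(X_T)]\le C\int F$ for every $F\ge0$ supported in $B^T$.
\item[(c)] If $h$ is a difference of two members of $\F$ with variables in $T$, then
\[
c\|h\|^2\le\E h^2\le\E[N^4h^2]\le C\|h\|^2,\qquad |h(X)|\le C\|h\|^{1/(k+1)}N .
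\]
\end{enumerate}
\end{lemma}

\textbf{Prune Gross Errors.} We start from a qualitative fact about two variables.

\begin{lemma}[No Reversal]\label{lem:rev}
Let $X,Y$ be integrable scalar variables with $Y=f(X)+\varepsilon$ and $X=g(Y)+v$, where $f,g$ are continuous. Suppose that $\varepsilon$ is independent of $X$, that $v$ is independent of $Y$, and that both have densities in $\cP$. Then $g$ is constant.
\end{lemma}

For a claim, let $Q$ be the distribution function of $q$ and define
\[
\Gamma=\max_{T\subseteq U\setminus j,\ |T|\le2k}\ \sup_{t,x}\,\bigl|P(v\le t,X_T\le x)-Q(t)P(X_T\le x)\bigr| .
\]
\begin{lemma}[Screening]\label{lem:screen}
For every $H_0>0$ there is $\kappa>0$, depending only on $H_0$ and $(k,K,\ell)$, with the following property. If $\max_{m\in U}\Lambda_m(U)\le\kappa$ and a claim $(j,g,q)$ has $\Gamma\le2\kappa$, then $\|g-f_j\|\le H_0/2$.
\end{lemma}
The proof looks only at $j$, its proposed parents and their true parents. This is why $\kappa$ does not depend on $d$.

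\textbf{Detect Weak Children.} The hard case is a weak edge $j\to m$ whose mechanism is proportional to the score $\psi$ of $\varepsilon_j$. With equal noise densities $p$, the joint density is
\begin{equation}\label{eq:sym}
p(x)\,p(y-\beta\psi(x))=p(x)p(y)\bigl(1-\beta\psi(x)\psi(y)+O(\beta^2)\bigr),
\end{equation}
which is symmetric to first order. We therefore split a mechanism into a score component and a remainder. The remainder is detected through the first moment of the child, and the score component through its second moment.

For each $q\in\cP$ with score $\psi$, we fix a function $a$ supported in $[-K,K]$ with $\|a\|_{C^3}\le C$ and
\begin{equation}\label{eq:a}
\int aq=\int a'q=\int a''q=0,\qquad \int a\psi^2q=1 .
\end{equation}
Such a function exists by the Gram condition (Appendix~\ref{app:duel}).

\begin{definition}[Duel]\label{def:duel}
Let $j\ne m$ and $q\in\cP$. Let $g_0,f\in\F$ with $j,m\notin\vars(g_0)$ and $m\notin\vars(f)$. Put $Z=(\vars(g_0)\cup\vars(f))\setminus j$, and write $f=f(x_j,z)$. For $z\in B^Z$, project orthogonally in $L^2(I,q)$ to obtain
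\[
f(g_0(z)+t,z)=\lambda_0(z)+\lambda_1(z)\psi(t)+f^\perp(t,z)\quad(t\in I),\qquad \int_If^\perp q=\int_If^\perp q'=0 .
\]
Set $f^\perp=0$ for $t\notin I$. Define the random variables
\[
\chi=\one\{X_Z\in B^Z\},\quad \xi=X_j-g_0(X),\quad e=X_m-\lambda_0(X_Z),\quad u=f(X)-\lambda_0(X_Z),
\]
where $e,u$ are needed only when $\chi=1$. Let $\bar a=\E[\chi a(\xi)]/\E\chi$. The \emph{duel statistic} is
\[
D=\E\Bigl[\chi\Bigl(Mf^\perp(\xi,X_Z)(e-u)+(a(\xi)-\bar a)(e^2-u^2)\Bigr)\Bigr],
\]
with a constant $M$ fixed in Appendix~\ref{app:duel}. We write $\beta=\|f-A_jf\|$.
\end{definition}

\begin{lemma}[Duel Separation]\label{lem:duel}
There are constants $c_1,H_1>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $m$ is last in $Z\cup\{j,m\}$ and $\|f-f_m\|\le\Delta$, then $|D|\le C(\beta\Delta+\Delta^2)$.
\item[(b)] If $j$ is last in $Z\cup\{j,m\}$, $\|g_0-f_j\|\le H$ and $\|q-p_j\|_\infty\le r\le H\le H_1$, then
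\[
D\le-c_1\beta^2+C\bigl(r/H+H^{1/(k+1)}\bigr)H^2 .
\]
\end{enumerate}
\end{lemma}
The factor multiplying $H^2$ in (b) can be made arbitrarily small. By \eqref{eq:a}, the mean of $a$ under $q$ changes only at third order when $q$ is shifted, whereas the edge contributes at second order.

\textbf{Identify the Mechanism.} A small residual variance does not show that $g$ is close to $f_j$, since $g$ may use descendants of $j$. We check instead that $v$ is nearly uncorrelated with suitable functions of the other variables.

\begin{definition}[Instruments]\label{def:inst}
The \emph{instruments} of a claim $(j,g,q)$ are the following functions, where $g'$ ranges over $g$ and its averages.
\begin{enumerate}
\item $w=g_0-g'$, for $g_0\in\cL_j(U)$.
\item $w=\one\{x_Z\in B^Z,x_m\in B\}\,(g'(x)-\bar g(x_Z))$, for $m\in\vars(g')$ and $(f,\tilde q)\in\cL_m(U\setminus j)$. Here $Z=(\vars(g')\cup\vars(f))\setminus m$, and $\bar g(z)$ is the mean of $g'(x_m,z)$ over $x_m\in B$ with weight proportional to $\tilde q(x_m-f(z))$.
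\end{enumerate}
\end{definition}

\begin{lemma}[Mechanism ID]\label{lem:inst}
Fix a constant $C_0$. Suppose that $r+\Lambda_j(U)\le\eta$, and that $|\E[vw]|\le C_0\eta\|w\|+2\eta^2$ for every instrument $w$ of the claim $(j,g,q)$. Then
\[
\|g-g_j^U\|\le C\Bigl(\eta+\max_{m\in U\setminus j}\Lambda_m(U\setminus j)\Bigr).
\]
\end{lemma}
A maximum over an empty set is read as zero.

\section{Sort-Finding}\label{sec:sort}
DuSAM uses a tolerance $\eta$ and constants $C_0,\gamma,H_0,\kappa$. For a claim $(j,g,q)$ and $g_0\in\cL_j(U)$, put $H(g_0)=\eta+\|g-g_0\|$. The claim \emph{passes} if the following hold, with probabilities and expectations replaced by estimates.
\begin{enumerate}
\item[(T1)] \textbf{Screening:} $\Gamma\le\kappa$.
\item[(T2)] \textbf{Duels:} $D\le-c_1\beta^2+\gamma^2H(g_0)^2$ for all $m\in U\setminus j$, $f\in\cL_m(U)$ and $g_0\in\cL_j(U\setminus m)$ with $H(g_0)\le H_0$. Every duel uses the density $q$ of the claim.
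\item[(T3)] \textbf{Instruments:} $|\E[vw]|\le C_0\eta\|w\|+\eta^2$ for all instruments $w$.
\item[(T4)] \textbf{Noise:} for all $(g_0,q_0)\in\cL_j(U)$, the function $w=(q_0-q)\one_I$ satisfies
\[
\Bigl|\E\,w(X_j-g_0(X))-\int wq\Bigr|\le C_0H(g_0)\|w\|_{L^2(I)}+\eta^2 .
\]
\end{enumerate}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\State \textbf{Input}: $n$ samples, a fitting method, tolerance $\eta$.
\State \textbf{Stage 1: Fit Candidates}
\State Build the lists $\cL_j$ from the first half of the sample.
\State On the second half, estimate probabilities by frequencies and expectations by median-of-means.
\State \textbf{Stage 2: Remove Leaves}
\State $U\gets V$.
\While{$U\ne\emptyset$}
\State Pick any claim $(j,g,q)$ that passes (T1)--(T4). If there is none, return the trivial model.
\State Set $(\hat f_j,\hat p_j)=(g,q)$ and remove $j$ from $U$.
\EndWhile
\State \textbf{return} $(\hat f_j,\hat p_j)_{j\in V}$.
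\end{algorithmic}
\caption{DuSAM}\label{alg}
\end{algorithm}

The trivial model has zero mechanisms and a fixed density from $\cP$. The output of Algorithm~\ref{alg} is always acyclic, because each $\hat f_j$ uses only vertices that are removed after $j$.

\begin{proposition}[No Error Accumulation]\label{prop:sort}
There are constants $C_0,\gamma,H_0,\kappa,C_\eta,\eta_0$ with the following property. Suppose that the event of Definition~\ref{def:fit} holds, that every statistic in (T1)--(T4) is estimated within $\delta$, and that $\eta=C_\eta(r+\sqrt\delta)\le\eta_0$. Then some claim passes in every iteration, and every accepted claim satisfies
\[
\|g-f_j\|+\|q-p_j\|_{L^2(I)}\le C\eta .
\]
\end{proposition}
When $j$ is removed, each remaining child $m$ satisfies $\Lambda_m(U\setminus j)\le C(\gamma\eta+\Lambda_m(U))$. The error inherited from $j$ is damped by the small factor $\gamma$. The error already present at $m$ is amplified, but this happens at most $k$ times, once for each parent.

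\subsection{Theoretical Guarantees}
Put $\delta_n=\sqrt{\log(d/\alpha)/n}$. We run DuSAM with the tolerance of Proposition~\ref{prop:sort} for $\delta=C\delta_n$, and return the trivial model if that tolerance exceeds $\eta_0$.

\begin{theorem}[Uniform Accuracy and Runtime]\label{thm:main}
Consider any ANM satisfying the assumptions of Section~\ref{sec:setup}, and any fitting method of accuracy $r$. With probability at least $1-\alpha$,
\[
\max_{j\in V}\Bigl(\|\hat f_j-f_j\|+\|\hat p_j-p_j\|_{L^2(I)}\Bigr)\le R_n:=C\biggl(r+\Bigl(\frac{\log(d/\alpha)}n\Bigr)^{1/4}\biggr),
\]
where $C$ depends only on $(k,K,\ell)$. DuSAM makes $O(d^{k+1})$ calls to the fitting method and $(dn)^{O(k)}$ further arithmetic operations and evaluations of fitted functions.
\end{theorem}

\begin{corollary}[Edge Recovery]\label{cor:edges}
Report $i\to j$ when $\|\hat f_j-A_i\hat f_j\|>R_n$. With probability at least $1-\alpha$, every reported edge belongs to $G$ with that orientation, and every edge of strength above $2R_n$ is reported.
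\end{corollary}

For $s\ge1$, let $\mathcal M_s$ be the models of Section~\ref{sec:setup} in which each $\varphi$ has $s$-H\"older norm at most $K$. For lower bounds, fix a density $p_0\propto e^{-W}$, where $W$ is smooth and even and $W(t)=|t|$ for $|t|\ge1$. We assume for those bounds that $\ell\le p_0$ and that $K$ is large enough in terms of $p_0$.

\begin{theorem}[Minimax Rate]\label{thm:minimax}
Let $d\ge\max(4,k+1)$, $n\ge\log d$, and
\[
\varrho_n=n^{-s/(2s+k)}+(\log d/n)^{1/4}.
\]
With a suitable fitting method, DuSAM achieves $\max_j\|\hat f_j-f_j\|\le C\varrho_n$ with probability at least $1-1/d$ for every model in $\mathcal M_s$. Conversely, every estimator has $\max_j\|\hat f_j-f_j\|\ge c\varrho_n$ with probability at least $c$ for some model in $\mathcal M_s$.
\end{theorem}
The first term is present even if $G$ is known. The second is present even if the noise is known and every nonzero mechanism is the same known function. When $s<k/2$ and $\log d\le n^{(k-2s)/(2s+k)}$, the first term dominates, so not knowing the graph costs only a constant factor.

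Errors in the fitted equations could add up along long causal paths. For total effects we avoid this by reweighting with the equation of the treatment alone, as is standard for stochastic interventions \citep{diaz}.

\begin{theorem}[Total Effects]\label{thm:effects}
Let $\rho$ be a $K$-Lipschitz density supported in $[-K,K]$, and let $\Phi:\R^d\to[-1,1]$ be measurable. Consider the intervention that redraws $\varepsilon_j$ from $\rho$. If $|f_j|\le K$, we also allow the randomized trial that draws $X_j$ itself from $\rho$.

From the output of DuSAM and $n$ further observational samples, the mean of $\Phi(X)$ under the intervention can be estimated within $CR_n$ with probability at least $1-2\alpha$. For some $\rho$ and $\Phi$, every estimator has error at least $cn^{-1/4}$ with probability at least $c$ for some model in $\mathcal M_s$.
\end{theorem}
The estimate plus or minus $CR_n$ is therefore a confidence interval that is valid uniformly over graphs, mechanisms and noise laws in the class.

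\textbf{Discussion.} Within this class, weak edges do not prevent uniformly valid causal inference. They change the attainable rate through the symmetry \eqref{eq:sym}. Open problems include adapting to an unknown $r$, allowing nonlinear behavior on all of $\R^k$, and handling latent confounders. Appendix~\ref{app:limits} lists the limitations.

\appendix
\section{STANDARD FACTS}
We use the following three results without proof.
\begin{enumerate}
\item[(F1)] For a variable with variance $\sigma^2$ and $1\le t\le cn$, median-of-means has error at most $C\sigma\sqrt{t/n}$ with probability at least $1-e^{-t}$ \citep{lugosi}.
\item[(F2)] In a fixed dimension and for $t\ge1$, the empirical distribution function has uniform error at most $C\sqrt{t/n}$ with probability at least $1-e^{-t}$ \citep{devroye}.
\item[(F3)] Let $L\ge2$, and let hypotheses $0,\dots,L$ be pairwise $2\varrho$-separated. Suppose that their sample laws satisfy $\mathrm{KL}(P_i\|P_0)\le\frac1{10}\log L$. Then every estimator has error at least $\varrho$ with probability at least $c$ under some hypothesis \citep[Theorem 2.5]{tsybakov}.
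\end{enumerate}

\section{LEMMA PROOFS}
\subsection{Proof of Lemma \ref{lem:norm}}
The factorization of the joint density gives, for $F,\Phi\ge0$,
\[
\E[F(X_T)\Phi(X)]=\int F(x)\,\E_{\mathrm{do}(X_T=x)}\Bigl[\Phi(X)\prod_{i\in T}p_i(x_i-f_i(X))\Bigr]dx .
\]
This identity holds for every set $T$. Since $p_i\le K$, it gives the upper bound in (a) and, with \eqref{eq:stable}, part (b). For $x\in[-R,R]^T$, Markov's inequality and \eqref{eq:stable} show that all parents of vertices in $T$ are bounded by a constant with interventional probability at least $1/2$. On that event the product is bounded below, because $p_i\ge\ell$. This completes (a).

For (c), write $h(x)=\langle b,x_T\rangle+\varphi(\bar x_T)$. On the slab $x_i\in[K,2K]$, the function $h$ is affine in $x_i$ with slope $b_i$. Hence $|b|\le C\|h\|$, and then $\|\varphi(\bar x_T)\|\le C\|h\|$. By \eqref{eq:stable}, $\E[N^4\langle b,X_T\rangle^2]\le C|b|^2$.

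Next, partition $\R^T$ according to the set $T_1$ of coordinates in $[-K,K]$ and the signs of the other coordinates. On each piece, $\varphi(\bar x_T)$ is a function of $x_{T_1}$ alone. Its squared integral over $[-K,K]^{T_1}$ is at most $C\|\varphi(\bar x_T)\|^2$. Part (b), applied to $T_1$ on each piece, yields $\E[N^4h^2]\le C\|h\|^2$. The lower bound follows from (a).

Finally, $\varphi$ is bounded and $2K$-Lipschitz on a cube of dimension at most $2k$. Therefore $\int\varphi^2\ge c\|\varphi\|_\infty^{2+2k}$. As $\|h\|\le C$, this gives the pointwise bound. \qed

\subsection{Proof of Lemma \ref{lem:rev}}
Let $p=e^\nu$ and $q=e^\mu$ be the densities of $\varepsilon$ and $v$. The density $p_X(x)=\E\,q(x-g(Y))$ is positive and $C^5$. Thus $f(x)=\E[Y\mid X=x]=\E[Yq(x-g(Y))]/p_X(x)$ is $C^5$. The same holds for $p_Y$ and $g$. Applying $\partial_x\partial_y\log$ to $p_X(x)p(y-f(x))=p_Y(y)q(x-g(y))$ gives
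\[
f'(x)\,\nu''(y-f(x))=g'(y)\,\mu''(x-g(y))=:\Omega(x,y).
\]
Suppose that $g$ is not constant. Since $\mu''\not\equiv0$, we have $\Omega\not\equiv0$, so $f$ is not constant either.

On $\{\nu''\ne0\}$ define the $C^1$ function $\mathcal K_p=(\log|\nu''|)''/\nu''$, and define $\mathcal K_q$ likewise. Computing $\Omega^{-1}\partial_x\partial_y\log|\Omega|$ from both expressions for $\Omega$ gives
\[
\mathcal K_p(y-f(x))=\mathcal K_q(x-g(y))\qquad\text{on }\{\Omega\ne0\}.
\]
Suppose that $\nu''(t_0)\ne0$ and $\mathcal K_p'(t_0)\ne0$ for some $t_0$. Comparing gradients shows that $f'(x)g'(y)=1$ whenever $f'(x)\ne0$ and $y-f(x)$ is near $t_0$. Holding $y$ fixed, we see that $f'$ is locally constant where it is nonzero. By continuity it equals a constant $b\ne0$. Then $f$ is onto, and so $g'\equiv1/b$. It follows that $v=-\varepsilon/b+\text{const}$. This variable is independent of $Y$, which contradicts $\E[\varepsilon Y]=\E\varepsilon^2>0$.

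Hence $\mathcal K_p$ equals a constant $\theta_2$ on any given component of the nonempty open set $\{\nu''\ne0\}$. On that component, $(\log|\nu''|)'=\theta_2\nu'+\theta_1$. The right side is locally bounded on $\R$, so $\nu''$ cannot vanish at a finite endpoint, and the component is $\R$. Multiplying by $\nu''$ and integrating gives $\psi'=\theta_2\psi^2/2+\theta_1\psi+\theta_0$ for $\psi=\nu'$. This contradicts $p\in\cP$. \qed

\subsection{Proof of Lemma \ref{lem:screen}}
Suppose the lemma fails. Then there is a sequence of models, sets $U$ and claims with $\max_m\Lambda_m(U)\to0$, $\Gamma\to0$ and $\|g-f_j\|>H_0/2$. Let $S=\vars(g)\cup\{j\}$, and let $J$ consist of $S$ and the parents in $U$ of its members. Then $|J|\le(k+1)^2$.

After relabeling and passing to a subsequence, we may assume that $j$, $S$, $J$, and the order and parent relations on $J$ are fixed. By compactness, we may also assume that:
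\begin{itemize}
\item $g\to g^\infty$ and $f_i^U\to f_i^\infty$ locally uniformly, for $i\in S$;
\item $q$ and the $p_i$, $i\in S$, converge in $\cP$;
\item $X_J$ converges in law to a vector $Y$ with finite sixth moments.
\end{itemize}
By Lemma~\ref{lem:norm}(c), $f_i(X)-f_i^U(X)\to0$ in $L^2$. So for $i\in S$, the variable $Y_i-f_i^\infty(Y)$ has a density in $\cP$ and is independent of the coordinates before $i$. Since $\Gamma\to0$, the variable $Y_j-g^\infty(Y)$ has a density in $\cP$ and is independent of $Y_T$ for all $T\subseteq J\setminus j$ with $|T|\le2k$. By Lemma~\ref{lem:norm}(a), each such $Y_T$ has full support.

Let $S_0$ be the set of variables on which $g^\infty$ actually depends. Suppose that its last element $m$ comes after $j$. Put $Z=(S_0\cup(\Pa(m)\cap U))\setminus\{j,m\}$. All of $Z$ comes before $m$, and $|Z\cup\{m\}|\le2k$. So for almost every $z$, the conditional law of $(Y_j,Y_m)$ given $Y_Z=z$ satisfies the hypotheses of Lemma~\ref{lem:rev}. Thus $g^\infty(\cdot,z)$ is constant for almost every $z$. By full support and continuity it is constant for every $z$, which contradicts $m\in S_0$.

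Hence all of $S_0$ comes before $j$. Let $T=S_0\cup(\Pa(j)\cap U)$. Both $Y_j-g^\infty(Y)$ and $Y_j-f_j^\infty(Y)$ have conditional mean zero given $Y_T$. Therefore $g^\infty=f_j^\infty$. This gives $\|g-f_j\|\le\|g-f_j^U\|+\Lambda_j(U)\to0$, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:duel}}\label{app:duel}
\textbf{Choice of $a$ and $M$.} Fix a smooth bump $\theta$ that is positive exactly on $(-K,K)$. The Gram matrix of $(1,\psi,\psi^2,\psi')$ with weight $\theta q$ is invertible, and by compactness its inverse is bounded uniformly over $\cP$. So there is $a\in\theta\cdot\mathrm{span}(1,\psi,\psi^2,\psi')$ with $\|a\|_{C^3}\le C$ and
\[
\int aq=\int a\psi q=\int a(\psi'+\psi^2)q=0,\qquad\int a\psi^2q=1 .
\]
Since $q'=\psi q$ and $q''=(\psi'+\psi^2)q$, integration by parts gives \eqref{eq:a}.

Write $u(t,z)=f(g_0(z)+t,z)-\lambda_0(z)$, so that the random variable $u$ equals $u(\xi,X_Z)$. For $t\in I$ we have $u(t,z)=\lambda_1\psi+f^\perp$. Expanding the square and using Young's inequality,
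\[
\int au^2q\,dt\ge\tfrac12\lambda_1^2-C\int(f^\perp)^2q\,dt,\qquad\text{while}\qquad\int f^\perp uq\,dt=\int(f^\perp)^2q\,dt .
\]
Put $\tau(z)^2=\lambda_1(z)^2+\int_If^\perp(t,z)^2dt$. For a large enough constant $M$,
\begin{equation}\label{eq:pos}
\int(Mf^\perp u+au^2)q\,dt\ge c\,\tau(z)^2,\qquad \int|Mf^\perp u+au^2|\,dt\le C\tau(z)^2 .
\end{equation}

\textbf{Comparison with $\beta$.} We claim that
\begin{equation}\label{eq:tau}
c\beta^2\le\int_{B^Z}\tau^2\le C\beta^2,\qquad \E[\chi u^2]+\E[\chi f^\perp(\xi,X_Z)^2]\le C\beta^2 .
\end{equation}
Since $B-g_0(z)\subseteq I$, we have $\int_B(f(x,z)-\lambda_0(z))^2dx\le C\tau(z)^2$. The mean minimizes squared error, so the lower bound follows.

For the upper bounds, let $h=f-A_jf$. The function $A_jf$ does not involve $x_j$, and the projection is linear. Hence
\[
\tau(z)^2+|\lambda_0(z)-A_jf(z)|^2\le C\int_Ih(g_0(z)+t,z)^2dt .
\]
Integrate over $z\in B^Z$. The right side becomes an integral of $h^2$ over a bounded region, which is at most $C\E h^2\le C\beta^2$ by Lemma~\ref{lem:norm}(a,c). Since $u=h(X)+(A_jf-\lambda_0)(X_Z)$, the bounds on the expectations follow from the same lemma.

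\textbf{Part (a).} Put $\zeta=f_m(X)-f(X)$. Then
\[
e-u=\varepsilon_m+\zeta,\qquad e^2-u^2=(\varepsilon_m+\zeta)^2+2u(\varepsilon_m+\zeta).
\]
The noise $\varepsilon_m$ is centered and independent of $(X_j,X_Z,\zeta)$. Also $\E[\chi(a(\xi)-\bar a)]=0$, so its variance drops out. Thus
\[
D=\E\bigl[\chi\bigl(Mf^\perp\zeta+(a(\xi)-\bar a)(\zeta^2+2u\zeta)\bigr)\bigr].
\]
Now apply Cauchy--Schwarz, \eqref{eq:tau} and $\E\zeta^2\le C\Delta^2$.

\textbf{Part (b).} Put $\zeta=f_j(X)-g_0(X)$ and $\omega=H^{1/(k+1)}$. Let $N$ be as in Lemma~\ref{lem:norm} with $T'=Z\cup\Pa(j)\cup\{m\}$. Then
\begin{equation}\label{eq:mom}
|\zeta|\le C\omega N,\qquad \E[N^4\zeta^2]\le CH^2,\qquad \chi|e|\le CN,\qquad \E[\chi N^6\tau(X_Z)^2]\le C\beta^2 .
\end{equation}
We condition on the variables before $j$. They determine $X_Z$, $e$ and $\zeta$, and the conditional density of $\xi$ is $p_j(t-\zeta)$. Split $D=D_1+D_2-D_3+D_4$, where
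\[
D_1=M\E[\chi f^\perp e],\quad D_2=\E[\chi(a-\bar a)e^2],\quad D_3=\E[\chi(Mf^\perp u+au^2)],\quad D_4=\bar a\,\E[\chi u^2].
\]

Uniformly in $t$, we have $p_j(t-\zeta)=q(t)-\zeta q'(t)+O(r+\zeta^2)$. Since $f^\perp$ integrates to zero against $q$ and $q'$, Cauchy--Schwarz and \eqref{eq:mom} give
\[
|D_1|\le C\E[\chi N\tau\,(r+\zeta^2)]\le Cr\beta+C\omega\,\E[\chi\tau N^2|\zeta|]\le C\beta(r+\omega H).
\]

By \eqref{eq:a}, each of $\int ap_j$, $\int a'p_j$ and $\int a''p_j$ is $O(r)$. Taylor's formula, with $r\le1$, shows that the conditional mean of $a(\xi)$ is
\[
\int a(t+\zeta)p_j(t)\,dt=\int ap_j+\mathrm{Rem},\qquad|\mathrm{Rem}|\le C(r|\zeta|+|\zeta|^3).
\]
By \eqref{eq:mom}, $\E[N^2|\mathrm{Rem}|]\le C(rH+\omega H^2)$. The constant $\int ap_j$ cancels in $a-\bar a$, and $\E\chi\ge c$. Therefore
\[
|D_2|\le C(rH+\omega H^2),\qquad|\bar a|\le C(r+\omega),\qquad|D_4|\le C(r+\omega)\beta^2 .
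\]

Finally, $p_j(t-\zeta)=q(t)+O(r+|\zeta|)$. By \eqref{eq:pos}--\eqref{eq:mom} and Lemma~\ref{lem:norm}(a),
\[
D_3\ge c\,\E[\chi\tau^2]-C\E[\chi\tau^2(r+|\zeta|)]\ge c\beta^2-C(r+\omega)\beta^2 .
\]
Choose $H_1\le1$ so small that the terms $C(r+\omega)\beta^2$ sum to at most $c\beta^2/2$. By Young's inequality, $|D_1|\le c\beta^2/4+C(r+\omega H)^2$, and $(r+\omega H)^2\le2(rH+\omega H^2)$. Adding the four bounds proves (b). \qed

\subsection{Proof of Lemma \ref{lem:inst}}
Put $\eta'=\eta+\max_{m\in U\setminus j}\Lambda_m(U\setminus j)$. By Lemma~\ref{lem:norm}, every instrument satisfies $c\|w\|^2\le\E w^2\le C\|w\|^2$. We average out the variables of $g$ that come after $j$, starting with the last one.

Let $g'$ be the current function, and suppose that its last variable $m$ comes after $j$. Take the instrument of type 2 built from $g'$, $m$ and $(f,\tilde q)=(g_m^{U\setminus j},q_m^*)$. All of $Z$ comes before $m$, and $\|f-f_m\|\le\eta'$ by \eqref{eq:good}. Decompose
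\[
v=\bigl(X_j-\bar g(X_Z)\bigr)-(g'-\bar g)+(g'-g).
\]
Given the variables before $m$, the definition of $\bar g$ shows that the conditional mean of $w$ is
\[
\int_Bw(y,X_Z)\bigl[p_m(y-f_m(X))-\tilde q(y-f(X))\bigr]dy .
\]
Its absolute value is at most $C(r+|f_m(X)-f(X)|)\,\|w(\cdot,X_Z)\|_{L^2(B)}$. The first term of $v$ is determined by these variables, and is at most $C(1+|X_j|)$ in absolute value when $X_Z\in B^Z$. By Cauchy--Schwarz and Lemma~\ref{lem:norm}, it contributes at most $C\eta'\|w\|$ to $|\E[vw]|$. The second term contributes $-\E w^2$. The third contributes at most $C\|g-g'\|\|w\|$ in absolute value. So the hypothesis gives
\[
c\|w\|^2\le C(\eta'+\|g-g'\|)\|w\|+2\eta^2 .
\]
As $\bar g$ does not involve $x_m$, we obtain $\|g'-A_mg'\|\le\|w\|\le C(\eta'+\|g-g'\|)$. Replace $g'$ by $A_mg'$ and repeat.

After at most $k$ steps, $\|g-g'\|\le C\eta'$ and all variables of $g'$ come before $j$. Now take $w=g_j^U-g'$, which is independent of $\varepsilon_j$. From
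\[
v=\varepsilon_j+(f_j-g_j^U)+w+(g'-g)
\]
we get $c\|w\|^2\le C\eta'\|w\|+2\eta^2$. Hence $\|g-g_j^U\|\le\|g-g'\|+\|w\|\le C\eta'$. \qed

\section{PROPOSITION PROOFS}
\subsection{Proof of Proposition \ref{prop:sort}}
We choose the constants in the order $C_0,\gamma,H_0,\kappa,C_\eta,\eta_0$. The constants $C_1,\dots,C_4\ge1$ below do not depend on $\gamma$ or on any later choice. Given $\gamma\le1/2$, take $H_0\le H_1$ small and $C_\eta$ large, so that
\begin{equation}\label{eq:choice}
r\le\gamma\eta,\qquad\delta\le\gamma^2\eta^2/2,\qquad C\bigl(r/\eta+H_0^{1/(k+1)}\bigr)\le\gamma^2/2,
\end{equation}
where $C$ is the constant of Lemma~\ref{lem:duel}(b). Take $\kappa$ from Lemma~\ref{lem:screen}. Let $\eta_0\le\min(1,\kappa/2,H_0/4)$ be as small as Step 1 requires.

We prove by induction that every $m\in U$ with $t$ removed parents satisfies
\begin{equation}\label{eq:inv}
\Lambda_m(U)\le(2C_4)^t\gamma\eta .
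\end{equation}
We will choose $\gamma\le(2C_4)^{-k}/2$. Then \eqref{eq:good} and \eqref{eq:inv} give $\|g_m^U-f_m\|\le r+\Lambda_m(U)\le\eta$. Initially all lost signals are zero. Assume that \eqref{eq:inv} holds for the current $U$.

\textbf{Step 1: Some Claim Passes.} Let $j$ be last in $U$, and take $(g,q)=(g_j^U,q_j^*)$. Then $v=\varepsilon_j+\zeta$ with $\zeta=f_j(X)-g(X)$ and $\E\zeta^2\le C\eta^2$. The noise $\varepsilon_j$ is independent of $(\zeta,X_{U\setminus j})$.
\begin{itemize}
\item For (T1), $\Gamma\le K\E|\zeta|+\|p_j-q\|_{L^1}\le C\eta+C\sqrt r$. The last bound follows by splitting the integral at $|t|=r^{-1/2}$. This is at most $\kappa/2$ for small $\eta_0$, and $\delta\le\kappa/2$.
\item For (T2), $\|g_0-f_j\|\le H(g_0)$ and $H(g_0)\ge\eta$. Lemma~\ref{lem:duel}(b) and \eqref{eq:choice} give $D+\delta\le-c_1\beta^2+\gamma^2H(g_0)^2$.
\item For (T3), $|\E[vw]|=|\E[\zeta w]|\le C\eta\|w\|$.
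\item For (T4), the density of $X_j-g_0(X)$ is $\E\,p_j(\cdot-(f_j-g_0)(X))$. It is uniformly within $CH(g_0)$ of $q$.
\end{itemize}
Since $\delta\le\eta^2$, the claim passes if $C_0$ is a large enough constant.

\textbf{Step 2: Children of an Accepted Vertex Are Weak.} Let $(j,g,q)$ be any passing claim. By (T1) and Lemma~\ref{lem:screen}, $\|g-f_j\|\le H_0/2$. Hence $H:=H(g_j^U)\le2\eta+H_0/2\le H_0$.

Let $m\in U$ be a child of $j$. Test (T2) includes the duel with $g_0=g_j^U$ and $f=g_m^U$. In this duel $Z\subseteq\Pa(j)\cup\Pa(m)$, so $m$ is last. Lemma~\ref{lem:duel}(a) applies with $\Delta=r+\Lambda_m(U)$, and gives
\[
c_1\beta^2\le\gamma^2H^2+\delta+C(\beta\Delta+\Delta^2).
\]
Thus $\beta\le C(\gamma H+\Delta)$. By the triangle inequality, $\Lambda_m(U\setminus j)\le\Lambda_m(U)+\beta+r$. Therefore
\begin{equation}\label{eq:rec}
\Lambda_m(U\setminus j)\le C_1\bigl(\gamma H+r+\Lambda_m(U)\bigr).
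\end{equation}
If $m$ is not a child of $j$, its lost signal does not change.

\textbf{Step 3: The Accepted Equation Is Accurate.} By (T3), Lemma~\ref{lem:inst} and \eqref{eq:rec}, we have $H\le C_2(\eta+\gamma H)$. Choosing $\gamma\le1/(2C_2)$ yields $H\le C_3\eta$ with $C_3=2C_2$. In particular, $\|g-f_j\|\le H\le C_3\eta$.

Now apply (T4) with $(g_0,q_0)=(g_j^U,q_j^*)$. Since $g_0$ uses only parents of $j$, the density of $X_j-g_0(X)$ is uniformly within $C\eta$ of $q_0$. Thus
\[
\|w\|_{L^2(I)}^2=\int w(q_0-q)\le C\eta\|w\|_{L^2(I)}+2\eta^2,
\]
and so $\|q-p_j\|_{L^2(I)}\le C\eta$.

\textbf{Step 4: The Induction Closes.} Substituting $H\le C_3\eta$ and $r\le\gamma\eta$ into \eqref{eq:rec} gives
\[
\Lambda_m(U\setminus j)\le C_4\bigl(\gamma\eta+\Lambda_m(U)\bigr),\qquad C_4=C_1(C_3+1).
\]
If the child $m$ had $t$ removed parents, it now has $t+1$, and the right side is at most $(2C_4)^{t+1}\gamma\eta$. This is \eqref{eq:inv} for $U\setminus j$. \qed

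\section{THEOREM PROOFS}
\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:edges}}
Condition on the first half of the sample. The lists contain at most $Cd^{k+1}$ candidates. Each expectation or distribution function in the tests is indexed by at most three candidates and at most $2k$ further vertices. The set $U$ only determines which of them are used. So there are $d^{O(k)}$ quantities to estimate.

By \eqref{eq:stable}, each variable to be averaged has variance at most $C$. The statistic $D$ is a fixed rational function of five bounded means, whose only denominator is $\E\chi\ge c$. Suppose that $\delta_n$ is below a small constant. Then (F1), (F2) and a union bound show that all statistics are estimated within $C\delta_n$, with probability at least $1-\alpha/2$. If $\eta\le\eta_0$, Proposition~\ref{prop:sort} gives the error bound. In the remaining cases $r+\sqrt{\delta_n}\ge c$, and the bound holds because the loss never exceeds a constant.

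There are $d$ iterations, each of which compares $d^{O(k)}$ statistics with thresholds. The empirical $\Gamma$ is a maximum over $n^{O(k)}$ orthants for each $T$. Averages, norms and projection coefficients are computed from integrals of Lipschitz functions over boxes of dimension $O(k)$. A grid with $n^{O(k)}$ points evaluates them to within $1/n$, which is absorbed into $\delta$. This proves the runtime bound.

For the corollary, $\mathrm{Id}-A_i$ is an orthogonal projection. So the estimated and true strengths differ by at most $R_n$, and a non-edge has strength zero. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}
\textbf{Fitting the Mechanism.} Take $\alpha=1/d$, and split the fitting sample into two parts. On the first we run a median-of-means tournament in the style of \citet{lugosi}. Let $\epsilon=n^{-s/(2s+k)}$. By the usual entropy bound for H\"older balls, the mechanisms of $\mathcal M_s$ with variables $S$ have an $\epsilon$-net $\mathcal N$ for $\|\cdot\|$ with $\log|\mathcal N|\le C\epsilon^{-k/s}=Cn\epsilon^2$. Choose $g\in\mathcal N$ to minimize
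\[
\max_{g'\in\mathcal N\setminus\{g\}}\ \bigl|\widehat\E[(X_j-g)(g'-g)]\bigr|\big/\|g'-g\| .
\]
Let $S=\Pa(j)$. By Lemma~\ref{lem:norm}(c), each normalized variable has variance at most $C$. We may assume that $\epsilon+\delta_n$ is below a small constant, since otherwise the result is trivial. By (F1), all normalized means, for all $j$, are estimated within $C(\epsilon+\delta_n)$ with probability at least $1-\alpha/4$.

The net point $g^\circ$ nearest to $f_j$ has objective value at most $C(\epsilon+\delta_n)$, and hence so does $g$. On the other hand,
\[
\E[(X_j-g)(g^\circ-g)]\ge c\|g^\circ-g\|^2-C\epsilon\|g^\circ-g\| .
\]
Therefore $\|g-f_j\|\le C(\epsilon+\delta_n)$.

\textbf{Fitting the Noise.} This step applies to any $g\in\F$ with $\vars(g)=\Pa(j)$. The density of $X_j-g(X)$ is $K$-Lipschitz and uniformly within $C\|g-f_j\|$ of $p_j$. Let $\hat F$ be the empirical distribution function of this residual on the second part, and let $h=\sqrt{\delta_n}$. By (F2), with probability at least $1-\alpha/4$, for all $j$ and $t$,
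\[
\Bigl|\frac{\hat F(t+h)-\hat F(t)}h-p_j(t)\Bigr|\le C\bigl(\|g-f_j\|+h+\delta_n/h\bigr).
\]
Let $q\in\cP$ minimize the uniform distance to this estimate, up to an additive $h$. The resulting fitting method has accuracy $r\le C(\epsilon+\sqrt{\delta_n})$. Theorem~\ref{thm:main} now gives the upper bound.

\textbf{Lower Bound from the Ordering.} The score $\psi=-W'$ of $p_0$ is smooth, bounded, nonconstant, and constant on each half-line outside $[-1,1]$. We check that $1,\psi,\psi^2,\psi'$ are linearly independent on $[-2,2]$. A relation without $\psi'$ would force the continuous function $\psi$ to be constant. A relation with $\psi'$ is an autonomous differential equation, and since $\psi$ is constant on $[1,2]$, uniqueness would again make it constant. Thus $p_0\in\cP$ for large $K$.

Give every vertex the noise density $p_0$. Consider the two bivariate models
\[
X_1=\varepsilon_1,\ \ X_2=\beta\psi(X_1)+\varepsilon_2\qquad\text{and}\qquad X_2=\varepsilon_2,\ \ X_1=\beta\psi(X_2)+\varepsilon_1 .
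\]
Both lie in $\mathcal M_s$ for small $\beta$ and large $K$. Their log-likelihood ratio at $(x,y)$ is
\[
\bigl[W(y)-W(y-\beta\psi(x))\bigr]-\bigl[W(x)-W(x-\beta\psi(y))\bigr].
\]
Each bracket equals $-\beta\psi(x)\psi(y)+O(\beta^2)$ uniformly, because $\psi$ and $W''$ are bounded. So the likelihood ratio is $1+O(\beta^2)$, and $\mathrm{KL}\le\chi^2\le C\beta^4$ in both directions.

Form $L=\lfloor d/2\rfloor$ independent pairs. Under hypothesis $0$ every pair follows the first model. Under hypothesis $i$, only pair $i$ is reversed. Any two hypotheses differ by at least $\beta\|\psi\|$ in some mechanism, and $\mathrm{KL}(P_i\|P_0)\le Cn\beta^4$. Fact (F3) with $\beta=c(\log d/n)^{1/4}$ gives the second term of $\varrho_n$.

\textbf{Lower Bound from Regression.} This is the standard construction \citep[Section 2.6]{tsybakov}. Take $k$ roots with one common child. Place disjoint smooth bumps of height $ch^s$ on a grid of mesh $h=c'n^{-1/(2s+k)}$ in $[0,1]^k$. The Varshamov--Gilbert lemma gives $\exp(c''h^{-k})$ sums of bumps that are separated by a constant multiple of $h^s$. The KL divergence between $p_0$ and its shift by $t$ is at most $Ct^2$. So all sample divergences are at most $Cc^2nh^{2s}$, and (F3) applies for small $c$. The larger of the two lower bounds is at least a constant multiple of $\varrho_n$. \qed

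\subsection{Proof of Theorem \ref{thm:effects}}
Set $\sigma=1$ for the intervention on $\varepsilon_j$ and $\sigma=0$ for the randomized trial. Let $\ell_0=\min_I\ell$. The likelihood ratio of the interventional law to the observational law, and its estimate, are
\[
\mathsf w=\frac{\rho(X_j-\sigma f_j(X))}{p_j(\varepsilon_j)},\qquad\hat{\mathsf w}=\frac{\rho(X_j-\sigma\hat f_j(X))}{\max\{\hat p_j(X_j-\hat f_j(X)),\ell_0\}} .
\]
Wherever $\mathsf w\ne0$, we have $|\varepsilon_j|\le2K$ and so $p_j(\varepsilon_j)\ge\ell_0$. Since $\rho$ and $\hat p_j$ are bounded and Lipschitz,
\[
|\hat{\mathsf w}-\mathsf w|\le C|\hat f_j(X)-f_j(X)|+C\,\one_I(\varepsilon_j)\,|\hat p_j-p_j|(\varepsilon_j).
\]
This holds pointwise, even if $\hat f_j$ involves descendants of $j$. On the event of Theorem~\ref{thm:main}, Lemma~\ref{lem:norm}(c) gives $\E|\hat{\mathsf w}-\mathsf w|\le CR_n$ for a fresh observation. Our estimator is the average of $\hat{\mathsf w}\,\Phi(X)$ over the further samples. As $\hat{\mathsf w}\le C$, Hoeffding's inequality adds an error of at most $C\delta_n$ with probability at least $1-\alpha$. If $\delta_n\le1$ this is at most $CR_n$, and otherwise the bound is trivial.

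For the lower bound, take the two bivariate models of Appendix~\ref{app:minimax} with $\beta=cn^{-1/4}$, and let the other vertices be isolated. By Pinsker's inequality, the sample laws are within total variation $1/2$ for small $c$. Intervene on $X_1$ with $\rho$ supported in $[1,K]$, where $\psi=-1$, and let $\Phi=\tanh(x_2)$. The two target values are $\E\tanh(\varepsilon_2-\beta)$ and $\E\tanh\varepsilon_2$, which differ by at least $c\beta$. So under one of the models, any estimator has error at least $c\beta/2$ with probability at least $1/4$. \qed

\section{LIMITATIONS}\label{app:limits}
The results are theoretical, and we report no experiments. The constant $\kappa$ comes from a compactness argument and is not explicit, so the confidence intervals are not yet calibrated for practical use. The algorithm needs the class parameters and an upper bound on $r$, and its running time is polynomial only for fixed $k$. The fitting method in Theorem~\ref{thm:minimax} searches a net whose size does not depend on $d$ but is superpolynomial in $n$. Theorem~\ref{thm:main} applies equally to any faster fitting method, with that method's accuracy. We assume that all variables are observed, that the nonlinear parts of the mechanisms saturate outside a fixed cube, and that the noise densities are smooth and positive. In particular, uniform and Laplace noise are not covered.

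\end{document}
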